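# Secure Group Testing When the Eavesdropper Has a Finer Assay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Secure Group Testing (SGT), $K$ defective items out of $N$ are identified from non-adaptive Boolean tests, while an eavesdropper who obtains each pool with probability $\delta$ stays ignorant. Cohen, Cohen and Gurewitz showed that for fixed $K$ the capacity is $1-\delta$, provided that she too sees only Boolean outcomes. We study how far this extends when she applies a finer assay to the leaked pools. Throughout, $K\ge2$ is fixed as $N\to\infty$.

For every memoryless assay that has finitely many outputs and treats the defectives symmetrically, the capacity is $1-\delta J+o(\delta)$ as $\delta\to0$, where $J$ is an explicit mutual information. The strongest assay separates the defectives' contributions without naming them. For it, the loss as $\delta\to0$ is $(1+o(1))\,\delta\min\{Kh(2^{-1/K}),\ln(1/\delta)\}$, uniformly in $K$, with $h$ the binary entropy. Against this assay, designs that randomize each item independently, as the original code does, have capacity strictly below $1-\delta$ for every $0<\delta<1$. As $\delta\to1$, their capacity is asymptotic to $(1-1/K)^{K-1}(1-\delta)$, so slotted ALOHA is asymptotically optimal among them. Designs that coordinate the items attain $(1-o(1))(1-\delta)$ in this limit.

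## I. Introduction

Group Testing (GT) goes back to Dorfman's proposal to screen blood samples in pools [1]. A pool is positive exactly when it contains a defective sample. For fixed $K$, about $K\log N$ non-adaptive tests are necessary and sufficient to find $K$ defectives among $N$ items with vanishing error probability [2], [3].

The status of an item is often confidential. Cohen, Cohen and Gurewitz [4] introduced SGT, in which a mixer privately randomizes the pools, a legitimate decoder (Bob) sees all outcomes, and an eavesdropper (Eve) sees each with probability $\delta$. In their code, every item independently draws its row of the testing matrix from a public bin. For fixed $K$, they show that secrecy multiplies the number of tests by $1/(1-\delta)$.

A leaked pool, however, is a physical object, and Eve need not run Bob's test on it. She may count the defective samples in it. If those samples differ in strain or concentration, she may even tell them apart, without knowing whose they are. The stated goal of [4] includes pools that leak before they are tested, but its model generates Eve's observation from the Boolean outcome. For noisy versions of that outcome, [4, Sec. VI] gives the achievable rate $1-I(X_{\mathcal S};Z)$, where the subtracted term is Eve's information per test about the defectives' entries. Its supplementary material raises the question of more general channels.

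Later work treats private feedback [5] and differential privacy [6]. Closest to our setting, Nafea and Yener [7] study two-user multiple access channels whose wiretapper sees the sum of the inputs, or both inputs, at positions she chooses. They derive achievable rates, as do [8], [9] for memoryless wiretappers. The difficulty lies in the converse, because Eve's observation is not a degraded version of Bob's. To our knowledge, the only bound previously available for SGT with counting or finer assays is the bound $1-\delta$ inherited from [4].

### Main Contribution

We prove two lower bounds on the number of tests and match each asymptotically by a construction.

The first concerns small $\delta$ and covers all designs, including those with dependent rows. It shows that the expression of [4, Sec. VI], evaluated for Eve's assay, cannot be improved to first order. The key step is that any design of rate close to one nearly reveals the defectives' individual rows to Bob. Hence the randomness spent on hiding those rows from Eve consumes Bob's rate.

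The second concerns large $\delta$, independent rows and the strongest assay. Here no code asymptotically beats one in which the defectives occupy random slots and all collisions are discarded. The resulting constant $(1-1/K)^{K-1}$ is the symmetric sum capacity of the collision channel without feedback [10]. It tends to $1/e$ as $K$ grows. Coordinating the rows removes this factor, so independence has a cost that is absent from the Boolean model.

Section II gives the model and Section III the results. Section IV contains the constructions. Sections V and VI prove the two converses, and Section VII treats intermediate leakage.

## II. Problem Formulation

Logarithms are in base 2, $h$ is the binary entropy, and $[n]=\{1,\dots,n\}$. We identify a binary vector with its support and write $x[B]$ for its restriction to $B$. Implied constants are absolute, except in limits over $N$ or a block length, where they may depend on the fixed parameters. Throughout,
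$$K\ge 2,\qquad 0<\delta<1,\qquad \varepsilon=1-\delta .$$

The defective set $\mathcal K$ is a uniform $K$-subset of $[N]$. A *design* is a public distribution on binary $N\times T$ matrices. The mixer draws a matrix independently of $\mathcal K$ and shows it to nobody. Let $W=(W_1,\dots,W_K)$ list the defectives in uniformly random order, let $X_k$ be the row of item $W_k$, and put $X(t)=(X_1(t),\dots,X_K(t))$. Bob observes
$$Y=X_1\vee\dots\vee X_K .$$

**Definition 1.** An *assay* is a channel from $\{0,1\}^K$ to a finite alphabet, such that permuting the $K$ inputs only relabels the outputs. The *Boolean* assay returns the OR of its inputs, the *counting* assay returns their sum, and the *resolving* assay returns the whole input vector.

Each pool belongs to the leaked set $S$ independently with probability $\delta$. Let $Z(t)$ be the output of an independent use of the assay on $X(t)$. Eve observes $Z=(S,(Z(t))_{t\in S})$. Thus a pool never discloses its donors' names directly. The resolving assay can simulate every other assay.

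**Definition 2.** A rate $R$ is *achievable* if there are designs and decoders such that, as $N\to\infty$ with $K$ fixed,
$$\liminf \frac1T\log\binom NK\ge R,\qquad P(\hat{\mathcal K}(Y)\ne\mathcal K)\to0,\qquad \frac1TI(\mathcal K;Z)\to0 .$$
The supremum of achievable rates is $C(\delta)$. The supremum over designs whose $N$ rows are independent is $C^{\rm ind}(\delta)$.

*Remark 1.* Our converses assume only this weak secrecy condition. Our constructions have strong secrecy, meaning $I(\mathcal K;Z)\to0$. All results therefore hold under either definition.

Let $p_K=1-2^{-1/K}$, the density at which a test is positive with probability $1/2$. Let $J$ be the mutual information between the input and output of the assay for i.i.d. Bernoulli$(p_K)$ inputs. For the resolving assay it equals
$$J_K=Kh(p_K)=Kp_K\log\frac1{p_K}+1-p_K=\ln K+O(1). \tag{1}$$
Formula (1) holds for all real $K\ge1$. For $K=2$, the Boolean, counting and resolving assays have $J=1$, $J\approx1.33$ and $J\approx1.74$. Finally, put
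$$\kappa_K=(1-1/K)^{K-1},\qquad \Lambda=\min\{J_K,\ln(1/\delta)\}.$$

## III. Main Results

### A. Direct (Sufficiency)

**Theorem 1.** *For every assay:*

- *(a) $C^{\rm ind}(\delta)\ge1-\delta J$.*
- *(b) If $K\ge1/\delta$, then $C^{\rm ind}(\delta)\ge1-\delta\ln(1/\delta)-O(\delta)$.*
- *(c) $C^{\rm ind}(\delta)\ge\kappa_K\,\varepsilon$.*
- *(d) $C(\delta)\ge\varepsilon/(1+\varepsilon)$.*

Part (a) uses the code of [4] with suitably sized bins. For the resolving assay, its rate vanishes already at $\delta=1/J_K$.

### B. Converse (Necessity)

**Theorem 2.**

- *(a) For every fixed $K$ and assay, $C(\delta)\le1-\delta J+o(\delta)$ as $\delta\to0$.*
- *(b) For the resolving assay, $C(\delta)\le1-(1-o(1))\delta\Lambda$ as $\delta\to0$, uniformly in $K$.*

**Theorem 3.** *For the resolving assay, $C(\delta)\le\varepsilon$ and*
$$C^{\rm ind}(\delta)\le\Big(\kappa_K+O\big(\varepsilon^{1/4}\log(2/\varepsilon)\big)\Big)\varepsilon .$$

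### C. Secrecy Capacity

Theorems 1(a) and 2(a) show that both capacities equal $1-\delta J+o(\delta)$ for every assay. For the resolving assay, Theorems 1–3 and (1) give the following asymptotics. The error terms are uniform in $K$, with the limit in $N$ taken first.

| Assay and designs | Capacity as $\delta\to0$ | Capacity as $\delta\to1$ |
|---|---|---|
| Boolean [4] | $1-\delta$ | $1-\delta$ |
| Resolving, all designs | $1-(1+o(1))\delta\Lambda$ | $(1+o(1))(1-\delta)$ |
| Resolving, independent rows | $1-(1+o(1))\delta\Lambda$ | $(\kappa_K+o(1))(1-\delta)$ |

For independent rows, we also determine the order of the additional cost at every leakage level.

**Theorem 4.** *For the resolving assay, all $K\ge2$ and all $0<\delta<1$,*
$$\frac{1-\delta}{C^{\rm ind}(\delta)}=1+\Theta\big(\delta\log\min\{K,2/\delta\}\big).$$
*In particular, $C^{\rm ind}(\delta)<1-\delta$.*

## IV. Code Construction and a Proof for Theorem 1

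Parts (a)–(c) follow from a block version of the code in [4]. Its analysis is the standard resolvability argument for multiple access channels [8], [9].

**Lemma 1.** *Let $(V_k,X_k)$, $k\in[K]$, be i.i.d. finite-valued pairs with $X_k\in\{0,1\}^n$. Form $Y$ and $Z$ as in Section II, with $n$ in place of $T$. Put $I_Y=I(V_1,\dots,V_K;Y)$ and $I_Z=I(V_1,\dots,V_K;Z)$. Then $C^{\rm ind}(\delta)\ge(I_Y-I_Z)/n$, with strong secrecy.*

To prove it, we may assume $I_Y>I_Z$. Fix $0<\gamma<(I_Y-I_Z)/3$ and set
$$r=\Big\lceil\frac{K\log N}{I_Y-I_Z-3\gamma}\Big\rceil,\qquad M=\big\lceil2^{r(I_Z+\gamma)/K}\big\rceil,\qquad T=nr .$$
For large $N$ we have $K\log(NM)\le r(I_Y-\gamma)$.

*1) Codebook Generation:* Give each item a public bin of $M$ words of length $r$. All letters are drawn independently from the law of $V_1$.

*2) Testing:* Each item independently chooses a uniform word from its bin. It obtains its row by passing every letter through $P_{X_1|V_1}$.

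*3) Decoding at the Legitimate Receiver:* Bob looks for a unique set of $K$ words jointly typical with the outcomes, and declares their bins. Their order is irrelevant because OR is symmetric.

### A. Reliability

For $A\subseteq[K]$, the quantity $I(V_A;Z)$ depends only on $|A|$. Its increments $I(V_i;Z,V_1,\dots,V_{i-1})$ are nondecreasing in $i$. The same holds for $Y$, so
$$I(V_A;Z)\le\frac{|A|}KI_Z,\qquad I(V_A;Y|V_{A^c})=I_Y-I(V_{A^c};Y)\ge\frac{|A|}KI_Y. \tag{2}$$

The true words are typical with probability tending to one. At most $2^K(NM)^i$ sets differ from the true set in $i\ge1$ words. By (2), with a small enough typicality parameter, each is typical with probability at most $2^{-r(iI_Y-\gamma/2)/K}$. The union bound gives at most $K2^K2^{-r\gamma/(2K)}\to0$.

### B. Information Leakage at the Eavesdropper

Let $P_w$ be the law of Eve's observation $Z^r$ given the codebook and $W=w$. Let $P_0$ be the $r$-fold product of the one-block law of $Z$. Condition on the chosen words $V_1^r,\dots,V_K^r$ and on $Z^r$, and average over the other words inside the logarithm, as in [11]. Jensen's inequality gives
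$$\mathbb E\,D(P_w\|P_0)\le\mathbb E\log\Big(1+\sum_{A\ne\emptyset}M^{-|A|}\frac{P(Z^r|V_A^r)}{P_0(Z^r)}\Big).$$

The logarithm of each likelihood ratio is a sum of $r$ bounded i.i.d. terms, of mean at most $|A|I_Z/K$. Outside an event of probability $2^{-\Omega(r)}$, every summand is therefore at most $2^{-r\gamma/(2K)}$. The outer logarithm is always $O(r)$, so the bound tends to zero.

Since $I(\mathcal K;Z^r)$ is at most the average of $D(P_w\|P_0)$ over $w$, some codebook has both vanishing error and vanishing leakage. Letting $\gamma\to0$ proves Lemma 1. ∎

### C. Choosing the Block Distribution

*Part (a).* Take $n=1$ and $V_k=X_k\sim{\rm Bernoulli}(p_K)$. Then $I_Y=1$ and $I_Z=\delta J$.

*Part (b).* Put $\mu=1/\delta$ and $p=1-2^{-1/\mu}$. Each $k$ is *active* with probability $\mu/K$. An active $X_k$ has i.i.d. Bernoulli$(p)$ entries, and an inactive one is zero. Let $V_k=X_k$.

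The number $D$ of active indices has mean $\mu$ and variance at most $\mu$. Use $h(x)\ge1-4(x-\frac12)^2$ and $|2^{-u}-\frac12|\le|u-1|\ln2$ for $u\ge0$ to get
$$I_Y=H(Y)\ge n\,\mathbb E\,h(2^{-D/\mu})\ge(1-2\delta)n .$$
The activity pattern has at most $K$ bits of entropy, so $I_Z\le K+\delta n\mu h(p)$. Apply (1) with $\mu$ in place of $K$, and let $n\to\infty$.

*Part (c).* We use coset coding [12]. Fix $0<\gamma<\varepsilon$ and let $d\le(\varepsilon-\gamma)n$. A uniform binary $d\times u$ matrix has rank below $d$ with probability at most $2^{d-u}$. Together with Hoeffding's inequality, this yields a $d\times n$ matrix $\mathbf H$ such that
$$P(\text{the columns of }\mathbf H\text{ outside }S\text{ have rank}<d)\le2^{-\Omega(n)}. \tag{3}$$
When those columns have rank $d$, a uniform solution $x$ of $\mathbf Hx=v$ has $x[S]$ uniform, whatever $v$ is.

Take $d=\lfloor(\varepsilon-\gamma)n\rfloor$ and $V_k$ uniform on $\{0,1\}^d$. Independently, each $k$ is active with probability $1/K$. An active $X_k$ is a uniform solution of $\mathbf Hx=V_k$, and an inactive one is zero. By (3), $I_Z\le Kd\,2^{-\Omega(n)}$.

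With probability $\kappa_K$ exactly one index $k$ is active, and then $\mathbf HY=V_k$. Revealing the activity pattern adds at most $K$ bits, so $I_Y\ge\kappa_Kd-K$. Let $n\to\infty$ and then $\gamma\to0$.

### D. Coordinated Rows

For part (d), the mixer gives the items $K$-wise independent pseudonyms. A similar expansion of a short key appears in [5], where the key arrives over a private link. Here it travels in the pools.

Let $s=\lceil\log N+\log\log N\rceil$ and regard the items as distinct elements of $\mathbb F_{2^s}$. The mixer draws a uniform polynomial $\varphi$ of degree less than $K$, described by $Ks$ bits. There are two groups of pools.

1. Fix a reliable non-secure matrix for $2^s$ items with $(1+o(1))Ks$ tests. One exists by part (a), applied to an assay with constant output. Item $j$ uses row $\varphi(j)$.
2. Take $\mathbf H$ as in (3), with $d=Ks$ and $n=\lceil Ks/(\varepsilon-\gamma)\rceil$. Draw a uniform solution of $\mathbf Hx=\varphi$. Pool $t$ contains every item if $x(t)=1$, and no item otherwise.

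Given $W$, the pseudonyms $\varphi(W_1),\dots,\varphi(W_K)$ are i.i.d. uniform. With probability tending to one they are distinct, and Bob recovers them from the first group. The second group gives him $x$ and hence $\varphi$. By pairwise independence, another item shares a pseudonym with a defective with probability at most $KN2^{-s}\to0$. Thus Bob recovers $\mathcal K$.

Eve's observation is generated from $S$, the $K$ pseudonyms and the leaked bits of $x$. Outside the event in (3), these bits are uniform and independent of $(\varphi,W)$, so her observation is independent of $W$. The leakage is at most $2^{-\Omega(n)}K\log N\to0$. As $\gamma\to0$, the rate tends to $1/(1+1/\varepsilon)$. This completes the proof of Theorem 1. ∎

## V. Converse (Necessity): Small Leakage

We first pass to a model in which the defectives are drawn with replacement. It includes side information $G$, which is needed only in Section VII.

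**Definition 3.** A *system of length $n$* consists of finite-valued random variables $U$ and $(W_k,G_k,X_k)$, $k\in[K]$, with $X_k\in\{0,1\}^n$. The triples are i.i.d. given $U$, and each $(W_k,G_k)$ is independent of $U$. We write $W$ and $G$ for the $K$-tuples, and form $Y$, $S$ and $Z$ as in Section II.

**Lemma 2.** *If $R>0$ is achievable, there are systems of length $T=\Theta(\log N)$, with $G$ constant and $W_k$ uniform on $[N]$, such that*
$$K\log N\ge(R-o(1))T,\qquad H(W|Y)=o(T),\qquad I(W;Z)=o(T).$$
*If $R$ is achievable with independent rows, $U$ can be taken constant.*

The proof is in Appendix A.

### A. High Rate Reveals the Rows

Bob is only required to recover identities. The next lemma shows that, at high rate, he also recovers almost every entry of the defectives' rows.

**Lemma 3.** *Suppose a system has $I(W;Y|G)\ge(1-\eta)n$, where $\eta>0$ is below a sufficiently small absolute constant. Then*
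$$H(Y|W,G)\le\eta n,\qquad H(Y|U,G)\ge(1-\eta)n. \tag{4}$$
*Moreover, for every $B\subseteq[K]$, the vector $\Xi=\bigvee_{k\in B}X_k$ satisfies*
$$\frac1n\sum_{t=1}^nH(\Xi(t)|W,G,Y)=O\big(\eta\log^2(1/\eta)\big). \tag{5}$$

*Proof.* The first part of (4) follows from $H(Y|G)\le n$. Since $(W,G)$ is independent of $U$,
$$I(W;Y|G)\le I(W;Y|U,G)\le H(Y|U,G),$$
which gives the second.

Let $V=(W_k,G_k)_{k\in B}$, and let $\Gamma$ be the OR of the rows outside $B$. Thus $Y=\Xi\vee\Gamma$.

*Step 1: $\Xi$ has little entropy given $V$.* Let $L=\lceil\log_{4/3}(1/\eta)\rceil$. Conditionally on $U$, draw $L$ fresh independent copies of the triples outside $B$. Let $\Gamma_1,\dots,\Gamma_L$ be their ORs, and let $V'$ collect their $W$ and $G$ components. Then $V'$ is independent of $(V,\Xi)$. Define
$$\hat\Xi=\bigwedge_{l=1}^L(\Xi\vee\Gamma_l).$$
By (4), each $\Xi\vee\Gamma_l$ has entropy at most $\eta n$ given $(V,V')$. Hence $H(\hat\Xi|V,V')\le L\eta n$.

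Put $y_t=P(Y(t)=1|U)$. The event $\hat\Xi(t)\ne\Xi(t)$ requires $\Gamma_l(t)=1$ for all $l$, so its probability given $U$ is at most $y_t^L$. By (4), $\sum_t\mathbb E[1-h(y_t)]\le\eta n$. Since $1-h(3/4)>1/6$, we get $\sum_tP(y_t>3/4)\le6\eta n$.

The expected fraction of positions where $\hat\Xi$ and $\Xi$ differ is thus at most $6\eta+(3/4)^L\le7\eta$. Fano's inequality and the concavity of $h$ give
$$H(\Xi|V)=H(\Xi|V,V')\le\eta_1n,\qquad \eta_1=L\eta+h(7\eta)=O(\eta\log(1/\eta)).$$

*Step 2: a posterior sample is close to $\Xi$.* Draw $\Xi'$ from the conditional law of $\Xi$ given $(W,G,Y)$, using fresh randomness. Then $H(\Xi'|V)=H(\Xi|V)$ and $\Xi'\subseteq Y$. Consequently the set $D=\Xi'\setminus\Xi$ is contained in $\Gamma$.

Conditionally on $U$, draw a fresh copy $\tilde\Xi$ of $\Xi$, and put $\tilde Y=\tilde\Xi\vee\Gamma$. Given $U$, this vector has the law of $Y$ and is independent of $(V,\Xi)$. It equals one on $D$. Therefore
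$$\begin{aligned}(1-\eta)n\le H(\tilde Y|U)&=H(\tilde Y|U,V,\Xi)\\&\le H(\Xi'|V)+H(\tilde Y|\Xi,\Xi')\\&\le\eta_1n+n-\mathbb E|D| .\end{aligned}$$

The pair $(\Xi,\Xi')$ is exchangeable, so its expected Hamming distance is $2\mathbb E|D|\le2(\eta+\eta_1)n$. Finally,
$$H(\Xi(t)|W,G,Y)=H(\Xi(t)|W,G,Y,\Xi')\le h\big(P(\Xi(t)\ne\Xi'(t))\big).$$
Averaging over $t$ bounds the left side of (5) by $h(2\eta+2\eta_1)$. ∎

### B. The Cost of Hiding the Rows

**Lemma 4.** *For every $0<\gamma<1$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$, every system with $I(W;Z|G)\le\delta^2n$ satisfies the following.*

- *(a) $I(W;Y|G)\le(1-\delta(J-\gamma))n$. Here $\delta_0$ depends on $\gamma$, $K$ and the assay.*
- *(b) For the resolving assay, $I(W;Y|G)\le(1-(1-\gamma)\delta\Lambda)n$. Here $\delta_0$ depends only on $\gamma$.*

Theorem 2 follows by applying Lemma 4 to the systems of Lemma 2.

*Proof.* Suppose there is a sequence of counterexamples with $\delta\to0$. All limits below are along this sequence. Put $\ell=\ln(1/\delta)$ and write $I(W;Y|G)=(1-\eta)n$. Eventually $\eta\le\delta\ell$.

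After passing to a subsequence, there are two cases:

- *Case 1:* $K$ and the assay are fixed. Here (a) implies (b), because $J_K\ge1$.
- *Case 2:* the assay is resolving and $K\to\infty$.

Split $[K]$ into $m=\min\{K,\lfloor1/(\delta\ell^4)\rfloor\}$ nonempty groups of sizes $b_i\le2K/m$. Let $\Xi_i$ be the OR of the rows in group $i$, and now write $\Xi=(\Xi_1,\dots,\Xi_m)$. In Case 1, eventually $m=K$ and $\Xi=X$. In Case 2, replace $Z(t)$ by its function $\Xi(t)$, which cannot increase the leakage.

In either case, $Z(t)$ is the output of a channel with input $\Xi(t)$. Let $\mathcal J(\pi)$ be its mutual information for independent inputs with means $\pi=(\pi_1,\dots,\pi_m)$. We bound
$$\lambda=\frac1nI(\Xi[S];Z|G,S)$$
from both sides.

*Step 1: upper bound.* Use the chain rule, the bound $H(Y|W,G)\le\eta n$, and (5) with $\delta\ell$ in place of $\eta$:
$$\begin{aligned}\lambda n&\le I(W;Z|G)+H(Y|W,G)+H(\Xi[S]\,|W,G,Y,S)\\&\le\big(\delta^2+\eta+\delta m\,O(\delta\ell^3)\big)n=(\eta+o(\delta))n .\end{aligned}\tag{6}$$

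*Step 2: lower bound.* Let
$$\mathcal F_t=\big(U,G,S\setminus\{t\},\Xi[S\setminus\{t\}]\big),\qquad \pi_i=P(\Xi_i(t)=1|\mathcal F_t).$$
Given $U$ and $S\setminus\{t\}$, the groups are independent, and $\mathcal F_t$ reveals a separate function of each. Hence the bits $\Xi_i(t)$ are independent given $\mathcal F_t$.

Expand $H(Z|G,S)$ by the chain rule and add $\mathcal F_t$ to the conditioning of the $t$-th term. Since the assay is memoryless,
$$\lambda\ge\frac\delta n\sum_t\big[H(Z(t)|\mathcal F_t)-H(Z(t)|\Xi(t))\big]=\delta\,\mathbb E\,\mathcal J(\pi). \tag{7}$$
From here on, expectations include a uniform choice of $t$.

*Step 3: the $\pi_i$ fluctuate little.* We have $H(\Xi[S]\,|U,G,S)=O(\delta\ell)n$. Indeed, this entropy is at most $\delta Kn$ in Case 1 and at most $\lambda n$ in Case 2. Put
$$Q=\prod_i(1-\pi_i)=P(Y(t)=0|\mathcal F_t).$$
By (4),
$$n\,\mathbb E\,h(Q)\ge H(Y|U,G,S,\Xi[S])\ge(1-O(\delta\ell))n .$$
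Pinsker's inequality gives $\mathbb E(Q-\frac12)^2=O(\delta\ell)$.

Condition on $\Psi=(t,U,S\setminus\{t\})$, and put $q=P(X_1(t)=0|U)$. The $\pi_i$ are then independent, with means $\mu_i=1-q^{b_i}$ and some variances $v_i$. Thus
$$\begin{aligned}\mathbb E\big[(Q-\tfrac12)^2\big|\Psi\big]&=(q^K-\tfrac12)^2+\prod_i(q^{2b_i}+v_i)-q^{2K}\\&\ge(q^K-\tfrac12)^2+q^{2K}\sum_iv_i .\end{aligned}$$
By Markov's inequality, the left side is at most $\delta\ell^2$ with probability $1-o(1)$. Uniformly over such $\Psi$,
$$q^K=\tfrac12+o(1),\qquad\sum_iv_i\le5\delta\ell^2. \tag{8}$$

*Step 4: conclusion.* In Case 1, (8) shows that $\pi\to(p_K,\dots,p_K)$ in probability. The function $\mathcal J$ is bounded and continuous, so (6) and (7) give $\eta\ge\delta(J-o(1))$. This is a contradiction.

In Case 2, $m\to\infty$. For $\Psi$ satisfying (8), the bound $b_i/K\le2/m$ gives
$$\max_i\mu_i=O(1/m),\qquad \mu:=\sum_i\mu_i=\ln2+o(1).$$
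Since $\delta\ell^2\le1/m$, it follows that $\sum_i\mathbb E[\pi_i^2|\Psi]=O(1/m)$. Now $\mathcal J(\pi)=\sum_ih(\pi_i)\ge\sum_i\pi_i\log(1/\pi_i)$. Jensen's inequality, with weights $\pi_i/\mu$, yields
$$\mathbb E[\mathcal J(\pi)|\Psi]\ge\mu\log\frac{\mu}{\sum_i\mathbb E[\pi_i^2|\Psi]}\ge(1-o(1))\ln m .$$
By (1), $\ln m=(1+o(1))\Lambda$. Hence (6) and (7) give $\eta\ge(1-o(1))\delta\Lambda$, again a contradiction. ∎

## VI. Converse (Necessity): Large Leakage

The assay is now resolving. Eve can compute $Y[S]$, so
$$I(W;Y)\le I(W;Z)+H(Y|Z)\le I(W;Z)+\varepsilon T .$$
With Lemma 2 this gives $C(\delta)\le\varepsilon$, as in [4].

For independent rows, consider a single defective. Even if Bob is given all the other rows, he sees its row only where they are zero. Eve sees the same row on a random set. The next lemma compares these two erasure patterns, using the fact that Bob's is made of independent copies of the row itself.

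**Lemma 5.** *Let $(V,\Xi)$ be finite-valued, with $\Xi\in\{0,1\}^T$, and put $f(B)=I(V;\Xi[B])$ for $B\subseteq[T]$. Let $m\ge2$, and let $\Gamma$ be the OR of $m-1$ independent copies of $\Xi$. For every integer $L\ge2$ with $L\varepsilon\le1/2$,*
$$\mathbb Ef(\Gamma^c)-\mathbb Ef(S)\le\varepsilon T\Big(\frac{\kappa_m}m+h(L\varepsilon)+\frac1L\Big).$$

*Proof.* Put $\beta=L\varepsilon$. Independently of everything else, let $A$ contain each position with probability $1/L$, and let $F$ contain each element of $A$ with probability $\beta$. Then $F^c$ has the law of $S$. Since $f$ is monotone, it suffices to bound $\mathbb Ef((\Gamma\cap A)^c)-\mathbb Ef(F^c)$.

*Step 1: change one position at a time.* We telescope, as in the sum identity of Csiszár and Körner [13]. For $0\le t\le T$, let $B_t$ be the complement of
$$(\Gamma\cap A\cap[t])\cup(F\setminus[t]).$$
Then $B_0=F^c$, $B_T=(\Gamma\cap A)^c$, and
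$$f(B_t)-f(B_{t-1})=\big(\mathbf 1\{t\in F\}-\mathbf 1\{t\in\Gamma\cap A\}\big)\Delta_t, \tag{9}$$
where $\Delta_t=f(B_t\cup\{t\})-f(B_t\setminus\{t\})$.

Fix $t$. For a deterministic set $B$ not containing $t$, define
$$g(B)=H(\Xi(t)|\Xi[B]),\qquad \sigma(B)=P\big(P(\Xi(t)=1|\Xi[B])<\beta\big).$$
The function $g$ is nonincreasing, and $g(B)\le1-\sigma(B)+h(\beta)$. The maximum of $\sigma^{m-1}(1-\sigma)$ on $[0,1]$ is $\kappa_m/m$, so
$$\sigma(B)^{m-1}g(B)\le\frac{\kappa_m}m+h(\beta). \tag{10}$$

Put $A'=A\setminus\{t\}$ and $A''=A^c\setminus\{t\}$. Since $A''\subseteq B_t\setminus\{t\}$, we have $0\le\Delta_t\le g(A'')$.

Condition on $A'$, on $F\setminus\{t\}$, and on the restrictions of the $m-1$ copies to $A'$. These determine $\Delta_t$. The difference of indicators in (9) has conditional mean $(\beta-\rho)/L$, where $\rho$ is the conditional probability that $t\in\Gamma$.

This mean is at most $\varepsilon$. It is positive only if every copy has conditional probability less than $\beta$ of a one at $t$. Given $A'$, that event has probability $\sigma(A')^{m-1}$. Therefore
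$$\mathbb E[f(B_t)-f(B_{t-1})]\le\varepsilon\,\mathbb E\big[\sigma(A')^{m-1}g(A'')\big]. \tag{11}$$

*Step 2: evaluate $\sigma$ and $g$ on the same set.* Assign the positions other than $t$ independently and uniformly to classes $A_1,\dots,A_L$. For each $i$, the pair $(A_i,\bigcup_{l\ne i}A_l)$ has the law of $(A',A'')$.

Let $j$ maximize $\sigma(A_j)$. For every $i\ne j$, the union contains $A_j$, so
$$\sigma(A_i)^{m-1}\,g\Big(\bigcup_{l\ne i}A_l\Big)\le\sigma(A_j)^{m-1}g(A_j).$$
The right side is bounded by (10). For $i=j$, the left side is at most one. Averaging over $i$ bounds the expectation on the right of (11) by $\kappa_m/m+h(\beta)+1/L$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 3.* Because $C(\delta)\le\varepsilon$, we may assume that $\varepsilon$ is below a small absolute constant. Take the systems of Lemma 2, with $U$ constant. Set
$$b=\lceil K\varepsilon^{1/4}\rceil,\qquad m=\lfloor K/b\rfloor,\qquad L=\lceil\varepsilon^{-1/2}\rceil .$$
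Then $2\le m\le\varepsilon^{-1/4}$.

Form $m$ disjoint groups of $b$ defectives. Let $V$ be the identities in the first group, $\Xi$ the OR of its rows, and $\Gamma$ the OR of the rows in the other $m-1$ groups. The outcome $Y$ is determined by $\Gamma$, $\Xi[\Gamma^c]$ and the ungrouped rows. Since $\Gamma$ and those rows are independent of $(V,\Xi)$,
$$\mathbb Ef(\Gamma^c)\ge I(V;Y)\ge b\log N-o(T).$$
On the other hand, $\mathbb Ef(S)\le I(W;Z)=o(T)$. Lemma 5 gives
$$R\le\varepsilon\,\frac Kb\Big(\frac{\kappa_m}m+O\big(\varepsilon^{1/2}\log(1/\varepsilon)\big)\Big).$$

If $b=1$, then $K/b=m=K$ and the theorem follows. Otherwise $\frac12\varepsilon^{-1/4}\le K/b<m+1$, so $1/m=O(\varepsilon^{1/4})$. The theorem then follows from $\kappa_m\le1/e+O(1/m)$ and $\kappa_K\ge1/e$. ∎

## VII. Intermediate Leakage and a Proof for Theorem 4

Each $J_K$ exceeds one, because the OR has entropy one at density $p_K$ and does not determine its inputs. By (1), $J_*=\inf_{K\ge2}J_K>1$. Choose absolute constants $\gamma,\delta_0>0$ such that

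- $(1-\gamma)J_*\ge1+\gamma$;
- $\ln(1/\delta_0)\ge J_*$;
- Lemma 4(b) applies for $\delta\le\delta_0$.

First let $\delta\le\delta_0$. Then $\Lambda\ge J_*$ and $\Lambda=\Theta(\log\min\{K,2/\delta\})$. Theorem 1(a),(b) and Lemmas 2 and 4(b) give
$$1-\delta-C^{\rm ind}(\delta)=\Theta(\delta\Lambda).$$
Also $C^{\rm ind}(\delta)=\Theta(1)$ by Theorem 1(c). This proves the claim in this range.

Now let $\delta>\delta_0$. Here $\delta\log\min\{K,2/\delta\}=\Theta(1)$, and Theorem 1(c) gives $(1-\delta)/C^{\rm ind}(\delta)\le e$. It remains to bound this ratio away from one. We do so by treating most of the leakage as side information.

Take the systems of Lemma 2, with $U$ constant. Define $a$ by $(1-a)(1-\delta_0)=1-\delta$. Generate $S$ in two stages: leak each pool with probability $a$, obtaining $S_0$, and then leak each remaining pool with probability $\delta_0$.

For a fixed value $s$ of $S_0$, put $G_k=X_k[s]$ and delete the positions in $s$ from the rows. Because $U$ is constant, this is a system of length $n=T-|s|$, with leakage probability $\delta_0$. Call its outputs $Y'$ and $Z'$.

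The average over $s$ of $I(W;G)+I(W;Z'|G)$ equals $I(W;Z)=o(T)$. By Markov's inequality and the concentration of $|S_0|$, we can choose $s$ so that both terms are $o(T)$ and $n=(1-a+o(1))T$. Since $(G,Y')$ determines $Y$,
$$I(W;Y'|G)\ge I(W;Y)-I(W;G)\ge(R-o(1))T .$$
Lemma 4(b), applied at $\delta_0$, gives
$$R\le(1-a)\big(1-(1+\gamma)\delta_0\big)=(1-\delta)\Big(1-\frac{\gamma\delta_0}{1-\delta_0}\Big).$$
The last factor is an absolute constant below one. ∎

## VIII. Conclusions

For fixed $K$, we determined the first-order cost of secrecy at small leakage for every assay of Definition 1. Against the resolving assay, no design with independent rows approaches the Boolean capacity $1-\delta$. As $\delta\to1$, such designs need asymptotically $1/\kappa_K$ times as many tests as coordinated ones, a factor that tends to $e$ with $K$.

The exact capacities at intermediate $\delta$ remain open. In particular, we have not shown that coordinated designs fall strictly below $1-\delta$ outside the small-leakage range. Nor do we know whether the counting assay already forces the factor $\kappa_K$.

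## Appendix A: Proof of Lemma 2

Draw $W_1,\dots,W_K$ independently and uniformly from $[N]$. For a general design, let $U$ be the matrix and $X_k$ its row $W_k$. For independent rows, let $U$ be constant, and draw $X_k$ from the law of row $W_k$ independently for each $k$, even when an identity repeats. Both constructions are systems.

The identities are distinct with probability at least $1-K^2/N$. Conditionally on this event, $(W,Y,Z)$ has the law described in Section II. Bob's decoder therefore recovers the set of identities with probability $1-o(1)$, and their order takes at most $\log K!$ further bits. Fano's inequality gives $H(W|Y)=o(\log N)$.

It follows that $T\ge I(W;Y)\ge(1-o(1))K\log N$. The rate condition gives $K\log N\ge(R-o(1))T$, so $T=\Theta(\log N)$. Finally, conditioning on whether the identities are distinct yields
$$I(W;Z)\le1+I(\mathcal K;Z)+\log K!+\frac{K^3\log N}N=o(T),$$
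where $I(\mathcal K;Z)$ refers to the original design. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[2] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: An information theory perspective," arXiv:1902.06002.

[4] A. Cohen, A. Cohen and O. Gurewitz, "Secure group testing," arXiv:1607.04849.

[5] A. Cohen, A. Cohen, S. Jaggi and O. Gurewitz, "Secure adaptive group testing," *Proc. IEEE ISIT*, 2018; arXiv:1801.04735.

[6] M. Gonen, M. Langberg and A. Sprintson, "On subset retrieval and group testing problems with differential privacy constraints," arXiv:2501.13278.

[7] M. Nafea and A. Yener, "Generalizing multiple access wiretap and wiretap II channel models: Achievable rates and cost of strong secrecy," arXiv:1802.02131.

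[8] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *Proc. IEEE ITW*, 2010.

[9] M. Frey, I. Bjelaković and S. Stańczak, "The MAC resolvability region, semantic security and its operational implications," arXiv:1710.02342.

[10] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[11] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," *Proc. Canadian Workshop on Information Theory*, 2013.

[12] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Labs Tech. J.*, vol. 63, 1984.

[13] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.
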